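# Live Triads: The Exact Tractability Frontier of Causal Responsibility for Self-join-free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The responsibility of an input tuple for a query is determined by how few other tuples must be deleted before the query depends on that tuple. Freire, Gatterbauer, Immerman and Meliou stated a dichotomy for this problem: it is NP-complete if a *triad* remains once all *fully dominated* atoms are made exogenous, and in PTIME otherwise. We show that the tractable class is larger, and we determine exactly how far it extends. Our results concern the data complexity of Boolean self-join-free conjunctive queries under set semantics, with functional dependencies that each lie within one atom. (1) We give a six-atom query that the published dichotomy classifies as NP-complete but that is in PTIME. No rule that makes atoms exogenous while preserving responsibilities can remove its triads. (2) We prove a new dichotomy, separately for every target relation and wildcard pattern: responsibility is NP-complete if the query has a *live triad*, and in PTIME otherwise. (3) We show that a single two-attribute key turns an NP-complete query into a tractable one although it induces no rewrite. Unless P = NP, this refutes the published dichotomy with functional dependencies, and the conjecture that induced rewrites capture their effect on responsibility.

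## 1. Introduction

Causal responsibility ranks the input tuples of a query by how well they explain its result [Chockler and Halpern 2004; Meliou et al. 2010]. A *contingency set* for a tuple $t$ is a set of tuples whose deletion leaves the query true, but makes it false once $t$ is deleted too. The smaller such a set can be, the more responsible $t$ is. We ask for which queries a minimum contingency set can be found efficiently.

**Causal responsibility and existing results.** Meliou et al. [2010] gave the first dichotomy for self-join-free conjunctive queries (sj-free CQs). Freire et al. [2015] found that it put some hard queries on the easy side. Their revised criterion rests on two notions:

- A *triad* is a set of three deletable atoms, any two of which are joined by a path that avoids the variables of the third.
- An atom is *fully dominated* if each of its variables either occurs in a strictly smaller atom contained in it, or is *solitary*. A variable of the atom is solitary if it reaches no other deletable atom except through the atom's other variables.

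Their theorem says that responsibility is NP-complete if some triad contains no fully dominated atom, and in PTIME otherwise. They extend it to tuples with wildcards and to functional dependencies (FDs). For FDs, the test is applied after *induced rewrites*, which add to each atom the variables that it determines.

Makhija and Gatterbauer [2023] added bag semantics and a finer analysis that takes the relation of $t$ into account. Under set semantics, their criteria use the same definition of full domination.

**Example 1.1 (Triads that are easy).** All atoms of the following queries are deletable:

$$
\begin{aligned}
q_{\rm pocket} &:\!\!-\ A(x),\,B(y),\,S(y,z),\,T(z,x),\,R(x,y,p,u),\,R'(x,y,p,v)\\
q_{\rm key} &:\!\!-\ A(x),\,B(y),\,S(y,z,p),\,T(z,x,p),\,R(x,y,p)
\end{aligned}
$$

In both, $\{R,S,T\}$ is a triad and no atom is fully dominated. In particular, $p$ is not solitary and occurs in no smaller atom. The key $xy\to p$ induces no rewrite of $q_{\rm key}$. We will prove the last column of this table.

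| Query | FDs | Criterion of Freire et al. | Actual complexity |
|---|---|---|---|
| $q_{\rm pocket}$ | none | NP-complete | **PTIME** |
| $q_{\rm key}$ | none | NP-complete | NP-complete |
| $q_{\rm key}$ | $xy\to p$ | NP-complete | **PTIME** |

To see why $q_{\rm pocket}$ is easy, fix a satisfying assignment that is to survive. Deleting a tuple of $R$ or $R'$ is worthwhile only if it agrees with this assignment on $x$ and $y$, since otherwise a tuple of $A$ or $B$ does at least as well. But once $x$ and $y$ are fixed, the atoms $R,R'$ are disconnected from $S,T$. The three atoms of the triad therefore never compete.

**Contributions of our work.** The example suggests the following test. Given a triad, remove the variables of all deletable atoms strictly contained in one of its atoms, together with every variable that these determine. Call the triad *live* if its three atoms and the target are still connected.

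*(1) A dichotomy.* For every sj-free CQ, every set of FDs that each lie within one atom, and every target, responsibility under set semantics is NP-complete if there is a live triad, and in PTIME otherwise (Theorem 3.12). In the hard cases it also has no approximation scheme unless P = NP. So the tractable class can be extended this far and no further.

*(2) The limits of domination.* The earlier classifications make some atoms exogenous and then inspect the remaining query. This approach cannot explain $q_{\rm pocket}$: a minimum contingency set may need all three atoms of a triad (Proposition 4.2). Our algorithm instead splits the problem into independent minimum cuts.

*(3) The limits of induced rewrites.* Freire et al. conjectured that, after all induced rewrites, dropping the FDs does not change the complexity of responsibility. They report a proof for unary FDs, and their two responsibility dichotomies would imply the general case. Unless P = NP, it fails for one FD with two variables on the left (Proposition 4.3).

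**Outline.** Section 2 fixes notation. Section 3 proves the dichotomy, and Section 4 applies it to Example 1.1. Sections 5 and 6 discuss related work and open problems.

## 2. Formal setup

**General notation.** A *query* $q$ is a Boolean sj-free CQ with variable set $V$. Atoms contain no constants and no repeated variables. Each atom is either *endogenous*, meaning that its tuples may be deleted, or *exogenous*. Relations are sets. A *witness* $\mathbf w$ is a valuation of $V$ that satisfies all atoms in the database $D$, and $\mathbf w[F]$ is the tuple it uses in atom $F$. A set of tuples *hits* $\mathbf w$ if it contains one of these tuples.

We fix a possibly empty set $\Phi$ of FDs $U\to v$, such that for each of them some atom contains $U\cup\{v\}$. Databases must satisfy each FD in every relation that contains its variables. Let $\mathrm{cl}(Z)$ be the closure of $Z\subseteq V$ under $\Phi$. The set of witnesses satisfies $\Phi$, so *the set of variables on which two witnesses agree is closed*. This is all that our algorithm needs from the FDs.

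### 2.1 Responsibility for a fixed target

A *target* is a set $X\subseteq\mathrm{var}(F_X)$ for some atom $F_X$. An assignment $\tau$ of constants to $X$ is a tuple of $F_X$ with wildcards outside $X$. Ordinary tuples are the case $X=\mathrm{var}(F_X)$. A witness *matches* $\tau$ if it agrees with $\tau$ on $X$.

**Definition 2.1 (Responsibility).** A set $\Gamma$ of endogenous tuples is a *contingency set* for $\tau$ if $D-\Gamma$ has a witness and all its witnesses match $\tau$. The problem $\mathtt{RSP}(q,X;\Phi)$ asks, given $(D,\tau,k)$, whether there is a contingency set of size at most $k$.

This problem is in NP. In the problems $\mathtt{RSP}(q;\Phi)$ and $\mathtt{RSP}^*(q;\Phi)$ of Freire et al., the input also chooses the target: an ordinary tuple in the former, and a tuple with wildcards in the latter.

### 2.2 Connectivity and triads

**In set-theoretic expressions, an atom $F$ stands for the closed set $\mathrm{cl}(\mathrm{var}(F))$.** This amounts to applying all induced rewrites. Two witnesses use the same tuple of $F$ iff they agree on this set. Different atoms may stand for the same set.

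Two variables are *adjacent* if some atom contains both. Connected sets and components of sets of variables refer to this graph. We write $\partial Q$ for the variables outside $Q$ that are adjacent to a variable of $Q$. An atom that meets $Q$ is contained in $Q\cup\partial Q$. This gives the following fact.

**Fact 2.2 (Gluing).** If witnesses $\mathbf w,\mathbf w'$ agree on $\partial Q$, then the valuation equal to $\mathbf w'$ on $Q$ and to $\mathbf w$ elsewhere is a witness. It uses the tuples of $\mathbf w'$ in the atoms that meet $Q$, and those of $\mathbf w$ in the others.

**Definition 2.3 (Triad [Freire et al. 2015]).** Three endogenous atoms form a *triad* if, for each of them, some connected set of variables avoids it and meets the other two.

No atom of a triad is contained in another one.

A *region* is a connected set of variables that meets $X$ and has a closed complement. Let $Z$ be closed. If $X\subseteq Z$, put $Y(Z)=\emptyset$. Otherwise let $Y(Z)$ be the component of $V-Z$ that contains $X-Z$.

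Every component $Q$ of $V-Z$ has a closed complement. Indeed, if $U\to v$ is in $\Phi$ with $v\in Q$ and $U\cap Q=\emptyset$, then $U\subseteq\partial Q\subseteq Z$, which forces $v\in Z$. Hence a nonempty $Y(Z)$ is a region, and it contains every region disjoint from $Z$.

## 3. Complexity of responsibility

We fix $q$, $\Phi$ and $X$. Section 3.1 defines live triads and proves hardness for a special kind, the *anchored* triads. Section 3.2 sorts the atoms into *levels* and shows that a triad within a level yields an anchored triad. Section 3.3 gives a polynomial algorithm when no level contains a triad.

### 3.1 Anchored triads make responsibility hard

**Definition 3.1 (Anchor).** The *anchor* of an endogenous atom $F$ is

$$K(F)=\mathrm{cl}\Big(\bigcup\{A \mid A \text{ is endogenous and } A\subsetneq F\}\Big)\subseteq F .$$

We write $Y_F$ for $Y(K(F))$.

**Definition 3.2 (Live and anchored triads).** Let $\{S_0,S_1,S_2\}$ be a triad and let $Z=\mathrm{cl}(K(S_0)\cup K(S_1)\cup K(S_2))$. The triad is *live* for $X$ if $Y(Z)$ meets each of $S_0,S_1,S_2$. It is *anchored* if it is live and can be numbered so that $Z=K(S_0)$.

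**Example 3.3 (Rats).** Consider $q_{\rm rats}:\!\!-\ A(x),R(x,y),S(y,z),T(z,x)$ without FDs. For the triad $\{R,S,T\}$ we have $Z=K(R)=\{x\}$, and $\{y,z\}$ meets all three atoms. So the triad is anchored for tuples of $R$, $S$ or $T$, and it is not live for tuples of $A$. This agrees with the complexities reported by Freire et al.

**Lemma 3.4 (Anchored triads are hard).** If $q$ has an anchored triad for $X$, then $\mathtt{RSP}(q,X;\Phi)$ is NP-complete.

*Proof.* Let $Z=K(S_0)$ and $Y=Y(Z)$. We reduce from vertex cover.

*From tables to databases.* We build a table with four columns $a,b,c,d$. It contains the *zero row* $(0,0,0,0)$, and all its other rows have $d\ne0$. Each column has a *support*:

| Column | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| Support | $V-S_1$ | $V-S_2$ | $V-S_0$ | $V-Z$ |

A row defines a valuation: each variable receives the list of the row's entries in those columns whose support contains it. Let $D$ consist of all tuples used by these valuations. Let $\tau$ be the restriction of the zero row's valuation to $X$.

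Every support has a closed complement. So for each FD $U\to v$, a support that contains $v$ also meets $U$. The valuations therefore satisfy $\Phi$, and so does $D$.

An atom *sees* the columns whose supports it meets. Two rows give it the same tuple iff they agree on these columns. The atoms $S_0$, $S_1$, $S_2$ see exactly $abd$, $bcd$, $acd$, respectively. Every endogenous atom $F$ is of one of three kinds:

- $F$ is contained in no $S_i$. Then it sees $a,b,c$, and also $d$ because $Z\subseteq S_0$.
- $F$ equals some $S_i$ as a set, and sees the same columns.
- $F\subsetneq S_i$ for some $i$. Then $F\subseteq K(S_i)\subseteq Z$, so $F$ sees a subset of $\{a,b\}$. We call such an atom *small*.

Our tables will be *join-closed*: a quadruple is a row whenever each of its projections onto $abd$, $bcd$ and $acd$ is the projection of a row.

*Claim.* For a join-closed table, every witness $\mathbf w$ of $D$ agrees with some row on $S_0\cup S_1\cup S_2$. Moreover, $\mathbf w$ matches $\tau$ iff this row is the zero row.

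On each single atom, $\mathbf w$ agrees with some row. So adjacent variables in the support of a column carry the same entry for that column, and the entry is constant on connected subsets of the support. By the definition of a triad, $\mathbf w[S_0]$ and $\mathbf w[S_2]$ have the same $a$, while $\mathbf w[S_0]$ and $\mathbf w[S_1]$ have the same $b$, and $\mathbf w[S_1]$ and $\mathbf w[S_2]$ have the same $c$. All three have the same $d$, because $Y$ is connected and meets them all. Join-closure gives the row.

The set $Y$ also meets $X$. So if $\mathbf w$ matches $\tau$, then $d=0$. Conversely, if $d=0$, then $\mathbf w[F_X]$ comes from the zero row, and $\mathbf w$ matches $\tau$. This proves the claim.

*The gadgets.* Let $H$ be a simple graph with $m$ edges and no isolated vertices. Orient each edge arbitrarily. For each edge $e=(s,t)$ we add three or five rows, treating $0,1,2,3$, the vertices, the edges $e$ and their copies $e'$ as distinct constants. Up to exchanging $S_1$ and $S_2$, there are three cases.

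- *Case 1:* No small atom sees just $a$, and none sees just $b$.
- *Case 2:* A small atom $A$ sees just $a$, and none sees just $b$.
- *Case 3:* Small atoms $A$ and $B$ see just $a$ and just $b$, respectively.

| Row | Case 1 | Case 2 | Case 3 |
|---|---|---|---|
| $r_1$ | $(s,s,e,1)$ | $(s,e,e',1)$ | $(s,0,1,e)$ |
| $r_2$ | $(t,s,e,1)$ | $(0,e,e',1)$ | $(0,0,1,e)$ |
| $r_3$ | $(t,t,e,1)$ | $(0,e,e,1)$ | $(0,0,2,e)$ |
| $r_4$ | | $(0,e',e,1)$ | $(0,e,2,e)$ |
| $r_5$ | | $(t,e',e,1)$ | $(t,e,3,e)$ |

We check join-closure. If $d=0$, all three projections come from the zero row. Let $d\neq0$.

- In Case 1, $c=e$ forces $a,b\in\{s,t\}$. The pair $(a,b)=(s,t)$ occurs in no row, since $(t,s)$ is not an oriented edge. The other three pairs give $r_1,r_2,r_3$.
- In Case 2, $(b,c)$ is $(e,e')$, $(e,e)$ or $(e',e)$ for some edge $e$. The other two projections then confine $a$ to $\{s,0\}$, $\{0\}$ or $\{0,t\}$, respectively.
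- In Case 3, $d$ determines the edge. Then $c=1$ forces $b=0$ and $a\in\{s,0\}$; $c=2$ forces $a=0$ and $b\in\{0,e\}$; and $c=3$ forces $(a,b)=(t,e)$.

Let $H'$ arise from $H$ by replacing each edge $e$ with a path from $s$ to $t$ whose edges are the rows of $e$, in order. Each vertex of $H'$ has a *designated tuple*, which is used by exactly the rows incident to that vertex. The atoms of these tuples, from $s$ to $t$, are as follows.

| | $s$ | $r_1,r_2$ | $r_2,r_3$ | $r_3,r_4$ | $r_4,r_5$ | $t$ |
|---|---|---|---|---|---|---|
| Case 1 | $S_0$ | $S_1$ | $S_2$ | | | $S_0$ |
| Case 2 | $A$ | $S_1$ | $S_0$ | $S_2$ | $S_1$ | $A$ |
| Case 3 | $A$ | $S_1$ | $S_0$ | $S_2$ | $B$ | $A$ |

We also need the following property.

> $(\ast)$ An endogenous tuple used by two or more nonzero rows either is the zero row's tuple in a small atom, or is used only by rows incident to one vertex of $H'$.

For the columns $abd$, $bcd$ and $acd$, and for $a$ or $b$ alone where the case allows it, the only nonzero projections shared by two rows are the designated ones. An atom that sees all columns has a different tuple for each row. An atom that sees no column has only the zero row's tuple. It remains to consider atoms that see exactly $ab$. In Cases 1 and 2 they group the nonzero rows as $S_0$ does, because $d=1$. In Case 3 the only repeated pairs are $(0,0)$, which is the zero row's, and the pairs $(s,0)$, whose rows are incident to $s$. This proves $(\ast)$.

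*Correctness.* Given a vertex cover of $H'$, delete its designated tuples. The zero row survives. By the claim, a witness that does not match $\tau$ agrees with a nonzero row on $S_0\cup S_1\cup S_2$. This set contains the atoms of all designated tuples, so the witness is hit. We have obtained a contingency set of the same size as the cover.

Conversely, let $\Gamma$ be a contingency set. A surviving witness matches $\tau$, so by the claim it agrees with the zero row on $S_0\supseteq Z$. Hence $\Gamma$ contains none of the zero row's tuples in small atoms. But $\Gamma$ hits every nonzero row. By $(\ast)$, choosing at most one vertex for each tuple of $\Gamma$ gives a vertex cover of $H'$.

So the minimum size of a contingency set is the vertex cover number $\mathrm{vc}(H')$. Subdividing an edge twice raises this number by exactly one [Poljak 1974]. The minimum is therefore $\mathrm{vc}(H)+m$ in Case 1, and $\mathrm{vc}(H)+2m$ in Cases 2 and 3. ∎

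### 3.2 From triads within a level to anchored triads

A region $Y$ *exposes* an endogenous atom $F$ if it meets $F$ and avoids $K(F)$. In that case $Y\subseteq Y_F$. We call $F$ *relevant* if some region exposes it, that is, if $Y_F$ meets $F$.

**Definition 3.5 (Pockets and levels).** A *pocket* is a region $P$ such that $\partial P\subseteq K(F)$ for every endogenous atom $F$ that meets $P$. Two relevant atoms are on the same *level* if they meet the same pockets.

**Lemma 3.6 (Atoms exposed together share a level).** If one region exposes both $F$ and $G$, then they are on the same level.

*Proof.* Let $Y$ be the region, and let $P$ be a pocket that meets $F$. Since $\partial P\subseteq K(F)$, the set $Y$ avoids $\partial P$. It meets $F\subseteq P\cup\partial P$, so it meets $P$. Being connected, $Y$ lies inside $P$. Thus $G$ meets $P$. The converse is symmetric. ∎

For example, take $q_{\rm pocket}$ with target $X=\mathrm{var}(R)$. The set $\{p,u,v\}$ is a pocket, and the levels are $\{A,B,S,T\}$ and $\{R,R'\}$. Neither contains a triad.

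**Lemma 3.7 (Anchoring).** If some level contains a triad, then $q$ has an anchored triad for $X$.

*Proof.* Among the triads contained in a level, choose $\{S_0,S_1,S_2\}$ to maximize $\sum_i|Y_{S_i}|$ and, subject to this, to minimize $\sum_i|S_i|$. We show that it is anchored.

Call an endogenous atom $A$ *essential* if $A\ne K(A)$. By induction on $|F|$, the anchor $K(F)$ is the closure of the union of the essential atoms strictly inside $F$. We use the following observation twice.

> $(\dagger)$ Let $A\subsetneq S_i$ be essential, and suppose that $A\not\subseteq S_k$ for some $k$. Then $Y_A\supseteq Y_{S_i}$, and $A$ is on the level of the triad.

The inclusion holds because $K(A)\subseteq K(S_i)$. Hence $Y_A$ meets $S_i$, and so it contains $S_i-K(A)$. This includes the nonempty set $A-K(A)$, so $A$ is relevant. A pocket that meets $A$ meets $S_i$. Conversely, a pocket $P$ that meets $S_i$ also meets $S_k$, so $\partial P\subseteq S_k$. As $A\subseteq P\cup\partial P$ and $A\not\subseteq S_k$, the atom $A$ meets $P$. This proves $(\dagger)$.

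*Step 1: Every essential atom strictly inside one $S_i$ lies inside a second one.* Suppose that an essential $A\subsetneq S_0$ lies in neither $S_1$ nor $S_2$. Take a connected set that avoids $S_2$ and meets $S_0$ and $S_1$. Adding a variable of $A-S_2$ keeps it connected, so $A$ is joined to $S_1$ avoiding $S_2$. Symmetrically, $A$ is joined to $S_2$ avoiding $S_1$. A set that joins $S_1$ and $S_2$ avoiding $S_0$ also avoids $A$. Thus $\{A,S_1,S_2\}$ is a triad. By $(\dagger)$ and $|A|<|S_0|$, this contradicts our choice.

*Step 2: After renumbering, $K(S_1)\cup K(S_2)\subseteq K(S_0)$.* Suppose that for each $i$ there is an essential $A_i\subseteq S_{i+1}\cap S_{i+2}$ with $A_i\not\subseteq S_i$, where indices are modulo 3. Pick a variable of $A_0-S_0$ and a variable of $A_1-S_1$. Both lie in $S_2$, so they form a connected set, and neither lies in $A_2\subseteq S_0\cap S_1$. By symmetry, $\{A_0,A_1,A_2\}$ is a triad. Applying $(\dagger)$ to each $A_i\subsetneq S_{i+1}$ contradicts our choice.

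So we may number the triad such that every essential atom inside $S_1\cap S_2$ is inside $S_0$. By Step 1, every essential atom strictly inside $S_1$ or $S_2$ is then inside $S_0$. The containment is strict, because $S_0$ lies in neither $S_1$ nor $S_2$. This proves Step 2.

*Step 3: The set $Y=Y_{S_0}$ meets all three atoms.* It meets $S_0$ because $S_0$ is relevant. Let $Z=K(S_0)$, and let $Q$ be a connected set that avoids $S_0$ and meets $S_1$ and $S_2$. Then $Q$, $S_1-Z$ and $S_2-Z$ all lie in one component of $V-Z$. If that component is $Y$, we are done. Suppose instead that $Y$ avoids $Q$, $S_1$ and $S_2$.

The region $Y$ meets $S_0$ but not $S_1$, and these atoms are on the same level. So $Y$ is not a pocket: some endogenous atom $G$ meets $Y$ and has $\partial Y\not\subseteq K(G)$. Choose such a $G$ minimal under inclusion. No endogenous $A\subsetneq G$ meets $Y$, for it would qualify as well. Since $V-Y$ is closed, $Y$ avoids $K(G)$.

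Thus $Y$ exposes both $G$ and $S_0$, and they share a level by Lemma 3.6. Moreover $Y_G\supsetneq Y$, because $Y_G$ also contains $\partial Y-K(G)$.

Finally, $\{G,S_1,S_2\}$ is a triad. Adding $Y$ to a set that joins $S_0$ and $S_1$ avoiding $S_2$ gives a set that joins $G$ and $S_1$ avoiding $S_2$. The same holds with $S_1$ and $S_2$ exchanged. The set $Q$ avoids $G$, because $G\subseteq Y\cup\partial Y\subseteq Y\cup Z$. This triad contradicts the maximality of $\sum_i|Y_{S_i}|$. ∎

### 3.3 Polynomial algorithm for triad-free levels

We first treat a single triad-free set of atoms. The reduction to minimum cut is that of Meliou et al. [2010] and Freire et al. [2015]. We give a proof because we need undeletable tuples and nested atoms. The order of the atoms comes from a classical characterization of the consecutive-ones property.

**Fact 3.8 ([Tucker 1972]).** Let $\mathcal C$ be a family of subsets of a finite set $L$. A *chain* is a sequence of members of $\mathcal C$ in which consecutive members intersect. Suppose that there are no three distinct elements of $L$ such that each two are joined by a chain whose members all omit the third. Then $L$ has a linear order in which every member of $\mathcal C$ is an interval.

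**Lemma 3.9 (One cut per triad-free set).** Let $L$ be a nonempty set of endogenous atoms that contains no triad. Given a database and a set of marked tuples from the atoms in $L$, we can compute in PTIME the least number of marked tuples that hit all witnesses.

*Proof.* For each connected set $Q\subseteq V$, put $\{F\in L\mid F\text{ meets }Q\}$ into $\mathcal C$. If the members of a chain all omit an atom, then the union of the corresponding sets $Q$ is connected and avoids that atom. So three elements as in Fact 3.8 would form a triad. Hence $L$ has an order $F_1,\dots,F_n$ such that every connected set that meets $F_i$ and $F_l$ also meets each $F_k$ with $i<k<l$.

Build a network whose nodes are the tuples of $F_1,\dots,F_n$ that occur in witnesses. Add an arc from $\mathbf w[F_k]$ to $\mathbf w[F_{k+1}]$ for every witness $\mathbf w$ and every $k<n$. Join a source to the $F_1$-tuples, and join the $F_n$-tuples to a sink. Every witness gives a source–sink path.

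Conversely, every source–sink path $f_1,\dots,f_n$ comes from a witness. Suppose inductively that $\mathbf w$ uses $f_1,\dots,f_k$, and let $\mathbf w'$ use $f_k$ and $f_{k+1}$. The two agree on $F_k$. If $F_{k+1}\subseteq F_k$, then $\mathbf w$ already uses $f_{k+1}$. Otherwise let $Q$ be the component of $V-F_k$ that meets $F_{k+1}$. By the choice of the order, $Q$ avoids $F_1,\dots,F_k$. Since $\partial Q\subseteq F_k$, Fact 2.2 gives a witness that uses $f_1,\dots,f_{k+1}$.

The answer is thus the value of a minimum node cut, where marked tuples have capacity 1 and the others have capacity $\infty$. ∎

**Lemma 3.10 (Triad-free levels are easy).** If no level contains a triad, then $\mathtt{RSP}(q,X;\Phi)$ is in PTIME.

*Proof.* Let $\mathbf j$ be a witness that matches $\tau$. Let $\mathrm{opt}(\mathbf j)$ be the least size of a set of endogenous tuples that does not hit $\mathbf j$ but hits all non-matching witnesses, or $\infty$ if there is none. The minimum size of a contingency set is $\min_{\mathbf j}\mathrm{opt}(\mathbf j)$. There are polynomially many witnesses, so we may fix $\mathbf j$.

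Let $\Delta(\mathbf w)$ be the set of variables on which $\mathbf w$ differs from $\mathbf j$. Its complement is closed, and it meets $X$ iff $\mathbf w$ is non-matching.

*(a) It suffices to hit basic witnesses.* Call $\mathbf w$ *basic* if $\Delta(\mathbf w)$ is a region. Given a non-matching $\mathbf w$, let $Y$ be the component of $\Delta(\mathbf w)$ that meets $X$. The witnesses $\mathbf w$ and $\mathbf j$ agree on $\partial Y$. Gluing $\mathbf w$ on $Y$ with $\mathbf j$ elsewhere gives a basic witness, each of whose tuples belongs to $\mathbf w$ or to $\mathbf j$. A set that hits this witness but not $\mathbf j$ must hit $\mathbf w$.

*(b) It suffices to delete candidates.* Call an endogenous tuple $\mathbf w[F]$ a *candidate* if $\Delta(\mathbf w)$ meets $F$ and avoids $K(F)$. Since $K(F)\subseteq F$, this depends only on the tuple. No candidate belongs to $\mathbf j$.

Consider a set that attains $\mathrm{opt}(\mathbf j)$. Each of its tuples has the form $\mathbf w[F]$ with $\Delta(\mathbf w)$ meeting $F$. If $\Delta(\mathbf w)$ also meets $K(F)$, then it meets some endogenous $A\subsetneq F$, because its complement is closed. Replace $\mathbf w[F]$ by $\mathbf w[A]$. The new tuple does not belong to $\mathbf j$, and it occurs in every witness that uses the old one. Each replacement moves to a smaller atom, so we end with candidates only.

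*(c) The levels are independent.* For a basic witness $\mathbf w$, the tuple $\mathbf w[F]$ is a candidate iff $\Delta(\mathbf w)$ exposes $F$. If some basic witness has no candidate, then $\mathrm{opt}(\mathbf j)=\infty$ by (b). Otherwise, by Lemma 3.6, the candidates of each basic witness belong to atoms on a single level. We assign the witness to that level.

Let $D_L\subseteq D$ consist of all tuples of the basic witnesses assigned to level $L$. Every candidate in $D_L$ belongs to an atom of $L$. So different databases $D_L$ have no candidate in common.

A set of candidates hits all non-matching witnesses of $D$ iff it hits all witnesses of every $D_L$. The "if" direction follows from (a). For "only if", a witness of $D_L$ takes its $F_X$-tuple from a basic witness, so it is non-matching.

Therefore $\mathrm{opt}(\mathbf j)$ is the sum, over all levels $L$, of the least number of candidates that hit all witnesses of $D_L$. Lemma 3.9 computes each term. ∎

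### 3.4 Dichotomy of responsibility

**Lemma 3.11 (Three forms of the criterion).** The following are equivalent: (i) $q$ has a live triad for $X$; (ii) some level contains a triad; (iii) $q$ has an anchored triad for $X$.

*Proof.* The region $Y(Z)$ of a live triad exposes its three atoms, so (i) implies (ii) by Lemma 3.6. Lemma 3.7 shows that (ii) implies (iii). Anchored triads are live by definition. ∎

Lemmas 3.4, 3.10 and 3.11 together prove our main result.

**Theorem 3.12 (Dichotomy of responsibility).** Let $q$ be a Boolean sj-free CQ under set semantics, let $\Phi$ be a set of FDs that each lie within one atom, and let $X$ be a target. If $q$ has a live triad for $X$, then $\mathtt{RSP}(q,X;\Phi)$ is NP-complete. Otherwise it is in PTIME.

The criterion can be tested in time polynomial in the size of $q$ and $\Phi$. Each triple of atoms requires only a few closures and reachability tests.

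**Corollary 3.13 (Arbitrary targets).** Suppose that $q$ has a triad whose three atoms meet one component of $V-Z$, with $Z$ as in Definition 3.2. Then $\mathtt{RSP}(q;\Phi)$ and $\mathtt{RSP}^*(q;\Phi)$ are NP-complete. Otherwise both are in PTIME.

*Proof.* Such a component has a closed complement and meets $S_0$, so it meets $\mathrm{var}(S_0)$. The triad is therefore live for $X=\mathrm{var}(S_0)$. If there is no such triad, then none of the finitely many targets has a live triad. ∎

**Corollary 3.14 (No approximation scheme).** There is an absolute constant $\varepsilon>0$ such that, in every hard case of Theorem 3.12, it is NP-hard to find a contingency set within a factor $1+\varepsilon$ of the minimum.

*Proof.* Vertex cover is APX-hard on cubic graphs [Alimonti and Kann 2000], and these graphs satisfy $m\le3\,\mathrm{vc}(H)$. The optimum in Lemma 3.4 is then at most $7\,\mathrm{vc}(H)$. A contingency set that exceeds the optimum by $\delta$ yields a cover of $H'$, and hence of $H$, with excess at most $\delta$. So a factor $1+\varepsilon$ for responsibility gives a factor $1+7\varepsilon$ for vertex cover. ∎

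## 4. Limits of domination and induced rewrites

### 4.1 Domination does not suffice

**Proposition 4.1 ($q_{\rm pocket}$ is easy).** $\mathtt{RSP}(q_{\rm pocket};\emptyset)$ and $\mathtt{RSP}^*(q_{\rm pocket};\emptyset)$ are in PTIME.

*Proof.* Any three of $A,B,S,T$ include a nested pair, so every triad contains $R$ or $R'$. It then contains neither $A$ nor $B$, so it contains $S$ or $T$. Its set $Z$ is $\{x,y\}$. The components of $V-Z$ are $\{z\}$, which avoids $R$ and $R'$, and $\{p,u,v\}$, which avoids $S$ and $T$. Now apply Corollary 3.13. ∎

Unless P = NP, this contradicts the Responsibility Dichotomy of Freire et al. [2015, Section 5]. The gap is in Case 3 of their hardness lemma. That case takes two small atoms $A,B$ inside $S_0$ and an endogenous atom $C$ reachable from $S_0$ without their variables, and treats $A,B,C$ as a tripod. For $S_0=R$ the only choice is $C=R'$, which contains both $A$ and $B$. Since no atom of $q_{\rm pocket}$ is fully dominated, its triads are also not "fully deactivated" in the sense of Makhija and Gatterbauer [2023].

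One might hope to repair the criterion with a more generous notion of domination. The next proposition rules this out, even for a notion that depends on the target.

**Proposition 4.2 (A whole triad is needed).** For $q_{\rm pocket}$, there are a database and a tuple of $R$ whose unique minimum contingency set has one tuple from each atom of the triad $\{R',S,T\}$.

*Proof.* Write valuations as strings in the order $xyzpuv$. Let $D$ consist of the tuples used by

$$000000,\quad 101000,\quad 201000,\quad 012000,\quad 022000,\quad 000110,\quad 000120 .$$

These are all the witnesses of $D$. Indeed, each pair $(x,y)$ in $R$ determines $z$ through $S$ and $T$, and only $(x,y)=(0,0)$ leaves a choice for $(p,u,v)$.

The target $R(0,0,0,0)$ occurs only in the first witness. So a contingency set must spare the tuples of that witness and hit the other six. The tuples $S(0,1)$, $T(2,0)$ and $R'(0,0,1,0)$ hit three disjoint pairs of them. Every other permitted tuple hits just one. ∎

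Thus making any of $R',S,T$ exogenous changes the responsibility of some tuple of $R$.

### 4.2 Induced rewrites do not suffice

**Proposition 4.3 (One key changes the complexity).** The FD $xy\to p$ induces no rewrite of $q_{\rm key}$. Nevertheless, $\mathtt{RSP}(q_{\rm key};\emptyset)$ is NP-complete and $\mathtt{RSP}(q_{\rm key};\{xy\to p\})$ is in PTIME.

*Proof.* Only $R$ contains both $x$ and $y$, and it already contains $p$. So there is no rewrite. The only triple without a nested pair is $\{R,S,T\}$, and it is a triad.

Without the FD we have $Z=\{x,y\}$, and the component $\{z,p\}$ meets all three atoms. With the FD we have $Z=\{x,y,p\}$, so $V-Z$ avoids $R$. Apply Corollary 3.13 in both cases. ∎

Unless P = NP, this refutes the FD Responsibility Dichotomy of Freire et al. [2015, Section 5]. It also refutes the conjecture about responsibility that they describe in their Section 4.2.

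Our criterion explains why unary FDs behave differently. Under unary FDs, a union of closed sets is closed. The closures in Definitions 3.1 and 3.2 then add nothing once the atoms have been rewritten. With two variables on the left, a union of closed atoms can determine a variable that none of them determines alone.

## 5. Related work

**Responsibility.** Guessing a surviving witness and then computing a minimum cut is due to Meliou et al. [2010]. Triads, wildcards, induced rewrites and the exchange of a tuple for a dominating one are from Freire et al. [2015]. Our column supports extend their embedding of the triangle query by a fourth column. We use none of their theorems as a black box, and our counterexamples do not concern their results on resilience. Makhija and Gatterbauer [2023] give the closest classification by target relation. Bertossi and Salimi [2016] study causes under more general integrity constraints.

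**Hardness gadgets.** Simulating an edge by an odd path of witnesses is the idea behind *independent join paths* [Freire et al. 2020; Makhija and Gatterbauer 2023]. Cases 1 and 2 of Lemma 3.4 are gadgets of this kind for the triangle and rats queries, whose hardness was known. Case 3 is modelled on $q_{\rm key}$. Lemma 3.7 shows that these three gadgets cover every hard case.

**Bag semantics.** Resilience over bags has been studied through valued constraint satisfaction [Bodirsky et al. 2024; Bodirsky and Semanišinová 2026]. Our algorithm depends on set semantics, because step (b) of Lemma 3.10 needs all deletions to cost the same.

## 6. Discussion and outlook

**Summary.** For sj-free CQs under set semantics, a triad makes responsibility hard when its atoms and the target stay connected after the closure of its anchors is removed. If no triad has this property, the problem splits, for each surviving witness, into one minimum cut per level.

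**Linear programming.** Makhija and Gatterbauer [2023] solve the previously known easy cases with a single relaxation of an integer program. We do not know whether that relaxation is exact on the new easy cases.

**Dependencies across atoms.** We assumed that each FD lies within one atom, and used this to show that components have closed complements. The complexity under FDs that hold only on the join of several relations remains open.

## A. Nomenclature

| Symbol | Meaning |
|---|---|
| $V$, $\Phi$, $\mathrm{cl}$ | variables of $q$, the FDs, closure under the FDs |
| $X$, $F_X$, $\tau$ | target variables, an atom containing them, their values |
| $\mathbf w[F]$ | tuple that witness $\mathbf w$ uses in atom $F$ |
| $\partial Q$ | variables outside $Q$ that are adjacent to $Q$ |
| $K(F)$ | anchor: closure of the endogenous atoms strictly inside $F$ |
| $Y(Z)$, $Y_F$ | component of $V-Z$ that meets $X$; $Y_F=Y(K(F))$ |
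| $\mathbf j$, $\Delta(\mathbf w)$ | surviving witness; variables on which $\mathbf w$ differs from it |
| $L$, $D_L$ | a level; tuples of the basic witnesses assigned to it |
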